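# Probabilistic Group Testing in Small Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose each of $n$ items is defective independently with probability $\lambda/\log n$. For $\alpha<1$, it is known that $\alpha n$ nonadaptive tests can identify the defectives when $\lambda<\alpha\log^2 2$, and cannot when $\lambda>\alpha\log^2 2$. We ask how local the pooling can be. When each item may be pooled with at most $c\log^2 n$ others, we find the exact threshold for every $\alpha$ and $c$. When the items must be processed in batches of $c\log^2 n$, we find the exact crossover with individual testing: for $c\le 1/\log^2 2$ it is the curve $e^{-1/\sqrt c}+e^{-\lambda\sqrt c}=1$. We also show that batches and sliding windows match unrestricted pooling if and only if $c\ge 1/(\alpha\log 2)^2$. The lower bounds rest on two inequalities for the probability that an item is disguised. Unlike the usual product bound, they account for overlaps between tests.

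## 1 Introduction

In group testing, an unknown set $\mathcal K\subseteq[n]$ of defective items has to be found by pooling. A test is a nonempty set $t\subseteq[n]$, and it is positive when $t\cap\mathcal K\neq\emptyset$. A nonadaptive design is a list of $T$ tests fixed beforehand. In probabilistic group testing (PGT) as considered here, each item is defective independently with probability $p$, and a decoder must recover $\mathcal K$ exactly with probability tending to 1.

Flodin and Mazumdar [1] singled out the regime $p=\lambda/\log n$, where pooling competes with individual testing. They asked for the largest value $\lambda(\alpha)$ that $\alpha n$ tests can handle. Their upper bound on $T$, together with the converse of Bay, Scarlett and Price [2], gives $\lambda(\alpha)=\alpha\log^2 2$ for $\alpha<1$.

In this regime an item needs only $\Theta(\log n)$ tests, each of size $\Theta(\log n)$. Yet the design of [1] fills each test from the whole population, whereas a laboratory handles a limited number of samples at a time. How large must a batch be before pooling within batches beats individual testing? How large must it be before nothing is lost? We answer both questions, including the constants.

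### 1.1 Related Work

Sharp converses for dense PGT use *totally disguised* items, meaning items each of whose tests contains another defective. Aldridge [3] bounded the probability of this event by a product over tests and averaged over items; see also [4]. The product bound follows from the Harris (FKG) inequality [5], which says that increasing events are positively correlated under a product measure. Coja-Oghlan et al. [6] obtained strong converses by selecting items with disjoint neighborhoods, and [1, 2] build on their method. We use this selection step too.

The product bound depends only on test sizes, so it cannot answer our questions. For example, take a batch of $x\approx(\log 2)/p$ items and test the whole batch $\alpha x$ times. This useless design has the optimal row and column weights. Previous work on constrained PGT limits those weights [7, 8, 9]. To our knowledge, no converse stronger than that of [2] was known under the constraints studied here.

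Our design is classical. It is the two-dimensional case of the Kautz–Singleton construction [10], and its decoding analysis is standard (see, e.g., [11]). Tran and Scarlett [12] recently improved the constants for this construction in sparser regimes. Our contribution lies in the converses.

The closest techniques come from zero-error testing. Hu and Zhang [13] recently proved the cover-free conjecture of Erdős, Frankl and Füredi [14]. They use a covering inequality which implies that nonempty sets $S_t$ with a union of size $W$ have a transversal of size at most $(W\sum_t 1/|S_t|)^{1/2}$. Our Lemma 4 is a counterpart for the probability that a *random* set is a transversal. One transversal of size $\Theta(\log n)$ would only give probability $n^{-\Theta(\log\log n)}$, which is too small here. Section 4 borrows the counting of private pairs from [14, 15], and the restriction to nearby pairs from the Erdős–Turán bound on Sidon sets [16].

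### 1.2 Locality Constraints for PGT

Two distinct items are *partners* if they share a test. We call a design

- *$w$-local* if every item has at most $w$ partners;
- *$w$-batched* if the items are partitioned into batches of size at most $w$, and every test lies in one batch;
- *$w$-windowed* if every test lies in a set of at most $w$ consecutive items.

A $w$-batched design is $w$-local, and it is $w$-windowed after renumbering. A $w$-windowed design is $2w$-local.

We take $p=\lambda/\log n$ and $w=c\log^2 n$, with $\lambda,c>0$ constant. For $\alpha\in(0,1)$, let $\lambda_{\rm loc}(\alpha,c)$ be the supremum of those $\lambda$ for which $w$-local designs with $T\le\alpha n$ can have error probability tending to 0. Define $\lambda_{\rm bat}$ and $\lambda_{\rm win}$ likewise.

### 1.3 Notation

- Logarithms are natural, $q=1-p$, and $g(s)=-\log(1-q^s)$.
- $D_i$ is the event that item $i$ is totally disguised, and $\Phi_i=-\log\Pr[D_i]\in[0,\infty]$.
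- $\sigma_i=\sum_{t\ni i}1/|t|$ is the *share* of item $i$. Note that $\sum_i\sigma_i=T$.
- $h(\nu)=-\log(1-e^{-\nu})$ and $f(\nu)=\nu h(\nu)$.
- $F(\nu)=f(\min\{\nu,\log 2\})$ and $\varphi(y)=f(\max\{y,\log 2\})$.

Our first result (Theorem 6) is that for all $\alpha$ and $c$,
$$\lambda_{\rm loc}(\alpha,c)=\alpha\,\varphi\big(1/\sqrt{\alpha c}\,\big).$$
For batches, the crossover with individual testing is at $\lambda=\varphi(1/\sqrt c)$ (Corollary 7). Batches and windows attain $\alpha\log^2 2$ exactly when $c\ge1/(\alpha\log 2)^2$ (Theorem 11), and we determine $\lambda_{\rm bat}$ on an interval below this value (Theorem 10). All our converses show that the error probability tends to 1.

## 2 Upper Bound with Affine Plane Design

Let $x$ be prime and $d\le x$. Identify a batch of $x^2$ items with $\mathbb F_x^2$, and test every line in $d$ fixed directions. Each item then lies in $d$ tests, and no two of these have another item in common. We decode with COMP, which declares an item defective unless it lies in a negative test.

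### 2.1 Preliminaries

**Lemma 1.**

(a) The function $h$ is a decreasing convex involution with $h(\log2)=\log2$ and $h'(\log 2)=-1$. The function $f$ is strictly increasing and concave on $(0,\log2]$ and strictly decreasing afterwards, with $f(0+)=0$ and $f'(\log 2)=0$. In particular, $F$ is concave and nondecreasing, and $F\ge f$.

(b) If $\mu>\varphi(y)$, then $F(\mu/y)<\mu$. If also $\mu\le\log^22$, then $h(y)<\mu/y<\log 2$.

*Proof.* The claims about $h$ follow from $e^{-\nu}+e^{-h(\nu)}=1$ and $h'(\nu)=-1/(e^\nu-1)$, and they give $f'(\log2)=0$. For $\nu\le\log 2$,
$$f''(\nu)=\frac{\nu e^\nu-2(e^\nu-1)}{(e^\nu-1)^2}<0.$$
The behavior beyond $\log 2$ follows from $f(h(\nu))=f(\nu)$.

Part (b) is immediate if $\mu>\log^22$. Otherwise $y>\log2$, so $\nu=\mu/y$ satisfies $h(y)<\nu<\log2$. Then $h(\nu)<y$, and $F(\nu)=\nu h(\nu)<\mu$. ∎

### 2.2 Combining Together

**Theorem 2.** For all $\alpha\in(0,1)$ and $c>0$,
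$$\lambda_{\rm loc}(\alpha,c)\ge\alpha\varphi\Big(\frac1{\sqrt{\alpha c}}\Big),\qquad \lambda_{\rm win}(\alpha,c)\ge\lambda_{\rm bat}(\alpha,c)\ge\alpha\varphi\Big(\frac1{\alpha\sqrt c}\Big).$$

*Proof.* Fix $y>0$ and $\lambda<\alpha f(y)$. Let $x$ be the largest prime at most $(\log n)/(\alpha y)$, which is asymptotic to this bound by the prime number theorem. Let $d=\lfloor\alpha x\rfloor-1$. Use the design above on $\lfloor n/x^2\rfloor$ batches, and test the remaining items individually. For large $n$,
$$T\le(\alpha-1/x)n+x^2\le\alpha n.$$

COMP errs only if some item is totally disguised. Each batched item has
$$\Phi_i=d\,g(x-1)=\Big(\frac{h(\lambda/(\alpha y))}{y}+o(1)\Big)\log n.$$
The constant exceeds 1 because $\lambda/(\alpha y)<h(y)$. By a union bound, the error probability tends to 0.

Every item has at most $\alpha x^2$ partners, so the design is $w$-local if $y\ge1/\sqrt{\alpha c}$. It is $w$-batched if $y\ge1/(\alpha\sqrt c)$. Maximizing $f(y)$ over each range proves the theorem. ∎

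## 3 Determining the Constant for Local Designs

With few tests, many items have a small share. We show that an item with a small share and few partners is disguised fairly often, however its tests overlap.

### 3.1 How Disguised Items Cause Failure

**Lemma 3.** Let $p<1/2$. If a $W$-local design has at least $N$ items with $\Pr[D_i]\ge\rho$, then every decoder succeeds with probability at most $\exp(-Np\rho/(W+1)^2)$.

*Proof.* The optimal (MAP) decoder returns a smallest set consistent with the results. It therefore fails whenever some defective item is totally disguised.

The event $\{i\in\mathcal K\}\cap D_i$ has probability $p\Pr[D_i]$. It depends only on the set consisting of $i$ and its partners. Each such set meets at most $(W+1)^2$ such sets, itself included. A greedy choice therefore gives at least $N/(W+1)^2$ independent events, each of probability at least $p\rho$ and each forcing failure. ∎

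### 3.2 Lower Bounding $\Pr[D_i]$

The event $D_i$ says that $\mathcal K$ meets all the sets $t\setminus\{i\}$ with $t\ni i$. The next bound is obvious for disjoint sets. Its content is that it holds under arbitrary overlaps, although each element of the union is charged only once.

**Lemma 4.** Suppose $a,b\ge0$ satisfy $g(s)\le as+b/(s+1)$ for all integers $s\ge1$. Then for any nonempty sets $S_1,\dots,S_m\subseteq[n]$,
$$\Pr[\mathcal K\text{ meets every }S_t]\ge\exp\Big(-a\Big|\bigcup_tS_t\Big|-b\sum_t\frac1{|S_t|+1}\Big).$$

*Proof.* We use induction on $m$, the case $m=0$ being trivial. Write $s_t=|S_t|$ and $W=|\bigcup_tS_t|$, and let $S_1$ be a smallest set.

Condition on $\mathcal K\cap S_1\ne\emptyset$, which has probability $e^{-g(s_1)}$, and choose $z$ uniformly from $\mathcal K\cap S_1$. By symmetry $z$ is uniform on $S_1$. It is also independent of $\mathcal K\setminus S_1$.

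It now suffices for $\mathcal K$ to meet $S_t\setminus S_1$ for each $t$ with $z\notin S_t$. These sets are nonempty, since $S_t\subseteq S_1\setminus\{z\}$ would contradict the choice of $S_1$. There are fewer than $m$ of them, and their union has size at most $W-s_1$.

Put $o_t=|S_t\cap S_1|$. By induction and Jensen's inequality over $z$, the probability in the lemma is at least
$$\exp\Big(-g(s_1)-a(W-s_1)-b\sum_{t\ge2}\frac{1-o_t/s_1}{s_t+1-o_t}\Big).$$
Since $s_1\le s_t+1$,
$$\frac{1-o_t/s_1}{s_t+1-o_t}\le\frac{1-o_t/(s_t+1)}{s_t+1-o_t}=\frac1{s_t+1}.$$
Applying the hypothesis to $g(s_1)$ completes the induction. ∎

We will verify the hypothesis by passing from $h$ to $g$.

**Lemma 5.** Fix $B>0$ and put $b=(1+\sqrt p)B/p$. For all sufficiently small $p$, all integers $s\ge1$ and all $r\ge0$,
$$h(ps)\le\frac B{ps}+r\quad\Longrightarrow\quad g(s)\le\frac b{s+1}+r.$$

*Proof.* If $s\ge p^{-1/2}$, use $g(s)\le h(ps)$ and $1/s\le(1+\sqrt p)/(s+1)$. Otherwise $g(s)\le\log(1/p)\le B/(2\sqrt p)\le b/(s+1)$. ∎

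### 3.3 Combining Together

**Theorem 6.** For all $\alpha\in(0,1)$ and $c>0$,
$$\lambda_{\rm loc}(\alpha,c)=\alpha\,\varphi\big(1/\sqrt{\alpha c}\,\big).$$
For larger $\lambda$, every $w$-local design with $T\le\alpha n$ has success probability $\exp(-n^{\Omega(1)})$.

*Proof.* By Theorem 2, only the converse remains. Put $\mu=\lambda/\alpha$, $y=1/\sqrt{\alpha c}$ and $\nu_0=\mu/y$, and suppose $\mu>\varphi(y)$.

The function $v\mapsto F(\sqrt v)$ is concave and nondecreasing. Let $Av+B$ be its tangent at $v=\nu_0^2$. Then $A\ge0$, and
$$B=F(\nu_0)-\nu_0F'(\nu_0)/2\ge F(\nu_0)/2>0.$$
Since $f\le F$, we have $h(\nu)\le A\nu+B/\nu$ for all $\nu>0$. By Lemma 5, we may use Lemma 4 with $a=Ap$ and $b=(1+\sqrt p)B/p$.

Let $\beta\le1$. An item with $\sigma_i<\beta$ lies in no singleton test, so Lemma 4 gives
$$\Phi_i\le aw+b\beta=\Big(A\lambda c+\frac{B\beta}\lambda+o(1)\Big)\log n.\tag{1}$$
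At $\beta=\alpha$ the constant in (1) is $(A\nu_0^2+B)/\mu=F(\nu_0)/\mu$, which is less than 1 by Lemma 1(b).

We can therefore fix $\beta\in(\alpha,1)$ and $\delta>0$ so that $\sigma_i<\beta$ implies $\Pr[D_i]\ge n^{-1+2\delta}$. The shares sum to at most $\alpha n$, so at least $(1-\alpha/\beta)n$ items qualify. Lemma 3 finishes the proof. ∎

The two bounds in Theorem 2 meet as $\alpha\to1$, so the same argument locates the crossover for batches.

**Corollary 7.** If $\lambda<\varphi(1/\sqrt c)$, then $w$-batched designs achieve vanishing error with $\alpha n$ tests for some $\alpha<1$. If $\lambda>\varphi(1/\sqrt c)$, then for some $\delta>0$, every $w$-local design with $T\le n-n^{1-\delta}$ has error probability $1-o(1)$. This includes every such $w$-batched design.

*Proof.* The first claim follows from Theorem 2 and continuity in $\alpha$. For the second, the derivation of (1) is valid with $\alpha=\beta=1$. It gives $\Pr[D_i]\ge n^{-1+2\delta}$ whenever $\sigma_i<1$. There are at least $n-T$ such items, so Lemma 3 applies. ∎

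## 4 Determining the Critical Batch Size

By Theorem 6, $\log^2n/(\alpha\log^22)$ partners per item suffice to attain $\lambda(\alpha)$. We now show that a batch or window must be larger than this by a factor $1/\alpha$. In a smaller one, many pairs of well-sized tests must share two items, and such pairs make disguise more likely.

### 4.1 Lower Bounding the Effect of Overlaps

**Lemma 8.** There are absolute constants $\eta\in(0,1/10]$ and $\kappa>0$ with the following property. Let $p\le\eta/2$, and let $S_1,\dots,S_d$ have sizes $s_t$ with $|ps_t-\log2|\le\eta$. Let $V$ be the number of ordered pairs $t\ne t'$ with $S_t\cap S_{t'}\ne\emptyset$. Then
$$\log\Pr[\mathcal K\text{ meets every }S_t]\ge-\sum_tg(s_t)+\frac{\kappa V}{d+1/p}.$$

*Proof.* All implied constants below are absolute, and $\eta$ is chosen at the end.

*Selecting overlaps.* Put $L=\eta/p\ge2$. Give each index $t$ a load, initially 0, and call $t$ *open* while its load is below $L$. Process the elements $z$ in any order. Let $G_z$ be the set of currently open $t$ with $z\in S_t$, and let $k_z=|G_z|$. If $k_z\ge2$, *select* $z$ and add
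$$u_z=1+\min\{k_z,L\}$$
to the load of each $t\in G_z$.

Let $\ell_t$ be the final load of $t$, and let $m_t$ count the selected $z$ with $t\in G_z$. Since $3\le u_z\le L+1$, we have $\ell_t\le3L$, $m_t\le\ell_t/3$ and $pu_z\le2\eta$. From now on, sums over $z$ run over selected elements. Put
$$\Lambda=\sum_t\ell_t=\sum_zk_zu_z.$$

At most $\Lambda/L$ indices end up closed, and they occur in at most $2d\Lambda/L$ ordered pairs. Every other intersecting pair lies in some $G_z$ with $u_z<L$. For such $z$ we have $u_z=k_z+1$, so these pairs number at most $\Lambda$. Hence
$$V\le\Lambda(1+2d/L)\le\frac2\eta\,p\Lambda\,(d+1/p).\tag{2}$$

*Removing the other overlaps.* Suppose we replace an element by independent copies, dividing the sets that contain it among the copies. This cannot increase the probability of meeting every set. Indeed, given all other elements, the conditional probability either stays 0, stays 1, or changes from $p$ to $p^j$ for some $j\ge1$.

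We may therefore assume that each selected $z$ lies exactly in the sets indexed by $G_z$, and that every other element lies in only one set. The sizes $s_t$ are unchanged.

*Changing the measure.* Let $Q$ make each selected $z$ defective independently with probability $pu_z$. Under $Q$, the set $S_t$ contains a selected defective with probability
$$\rho_t\ge1-e^{-p\ell_t}\ge(1-O(\eta))\,p\ell_t.$$
Average over the unselected elements, change measure to $Q$, and apply Jensen's inequality. This gives
$$\log\Pr[\mathcal K\text{ meets every }S_t]\ge-\sum_t(1-\rho_t)\,g(s_t-m_t)-\sum_z\mathrm{KL}(pu_z\|p),\tag{3}$$
where $\mathrm{KL}$ is the divergence between Bernoulli distributions.

For real $s\in[s_t-m_t,s_t]$ we have $|ps-\log2|\le2\eta$. Hence $g(s)=\log2+O(\eta)$ and $g'(s)=-p(1+O(\eta))$, and so
$$g(s_t)-(1-\rho_t)g(s_t-m_t)\ge p\ell_t\log2-pm_t-O(\eta)\,p\ell_t.$$
Using $\log(1-v)\le-v$ in the second term of the divergence, we also have
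$$\mathrm{KL}(pu_z\|p)\le p(u_z\log u_z-u_z+1)+2\eta pu_z.$$
Since $\sum_tm_t=\sum_zk_z$, the right side of (3) exceeds $-\sum_tg(s_t)$ by at least
$$p\sum_z\big[k_zu_z\log2-k_z-(u_z\log u_z-u_z+1)\big]-O(\eta)\,p\Lambda.$$

Because $k_z\ge u_z-1$ and $u_z\ge3$, each bracket is at least
$$k_zu_z\Big(\log2-\frac{\log u_z}{u_z-1}\Big)\ge k_zu_z\Big(\log2-\frac{\log3}2\Big)>\frac{k_zu_z}7.$$
For small enough $\eta$, the excess is therefore at least $p\Lambda/10$. By (2), the lemma holds with $\kappa=\eta/20$. ∎

Call a test $t$ *typical* if $|p(|t|-1)-\log2|\le\eta$, and let $d_i$ be the number of typical tests containing $i$. Among the ordered pairs of distinct such tests, let $P_i$ count those whose intersection is exactly $\{i\}$, and let $V_i$ count the rest. Thus
$$d_i(d_i-1)=P_i+V_i.$$
Each ordered pair of tests contributes to $P_i$ for at most one $i$.

**Lemma 9.** There is an absolute constant $\zeta>0$ with the following property. Fix $\nu_1\in[\log2-\zeta,\log2)$, and put
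$$A=f'(\nu_1),\qquad B=f(\nu_1)-A\nu_1,\qquad b=(1+\sqrt p)B/p.$$
For small $p$, every item that lies in no singleton test satisfies
$$\Phi_i\le b\sigma_i+Ad_i-\frac{\kappa V_i}{d_i+1/p}.$$

*Proof.* By Lemma 1, $f(\nu)\le A\nu+B$ for all $\nu>0$. As $\nu_1\to\log2$, we have $0<A=O(\log2-\nu_1)$ and $B\to\log^22$. So for small $\zeta$, we also have $f(\nu)\le B$ whenever $|\nu-\log2|>\eta$.

Lemma 5 now gives $g(|t|-1)\le b/|t|+A$ for typical tests, and $g(|t|-1)\le b/|t|$ for all other tests with $|t|\ge2$. Apply Lemma 8 to the sets $t\setminus\{i\}$ coming from typical tests, and use Harris's inequality to include the remaining tests. ∎

### 4.2 Combining Together for Batches

**Theorem 10.** There is an absolute constant $\gamma>0$ such that
$$\lambda_{\rm bat}(\alpha,c)=\alpha\,\varphi\Big(\frac1{\alpha\sqrt c}\Big)\qquad\text{whenever}\qquad\frac1{\alpha\sqrt c}\le\log2+\gamma\alpha.$$

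*Proof.* Put $y=1/(\alpha\sqrt c)$. By Theorems 2 and 6, it suffices to prove failure when $\alpha\varphi(y)<\lambda\le\alpha\log^22$.

Take $\nu_1=p\sqrt w=\lambda/(\alpha y)$. Lemma 1 gives $\alpha f(\nu_1)<\lambda$ and
$$\log2>\nu_1>h(y)\ge2\log2-y\ge\log2-\gamma\alpha.$$
For a small enough absolute constant $\gamma$, Lemma 9 therefore applies, with $\nu_1\ge1/2$ and $A\le\kappa\alpha/3$. Fix $\beta\in(\alpha,1)$ with $\beta f(\nu_1)<\lambda$. Put $Y=\beta\sqrt w$, so that $\alpha/2\le pY\le1$.

Consider a batch with $m$ items and $\tau\le\beta m$ tests. As in [3], while there is a singleton test, delete its item from the batch and from all tests, and discard empty tests. Each step removes one item and at least one test. Since $\beta<1$, the inequality $\tau\le\beta m$ persists and the batch never becomes empty. The tests of a surviving item only shrink, so its disguise probability can only decrease. We may thus assume that there are no singleton tests.

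We claim that every item satisfies
$$Ad_i-\frac{\kappa V_i}{d_i+1/p}\le A\Big(1+\frac Y2+\frac{P_i}{2Y}\Big).\tag{4}$$
This is clear if $d_i=0$. If $1\le d_i\le2/p$, it follows from
$$d_i-1\le\frac Y2+\frac{(d_i-1)^2}{2Y}\le\frac Y2+\frac{P_i+V_i}{2Y},\qquad\frac A{2Y}\le\frac{\kappa p}3\le\frac\kappa{d_i+1/p}.$$
If $d_i>2/p$, it follows from $d_i-1=(P_i+V_i)/d_i$, together with $d_i\ge2Y$ and $A/d_i\le\kappa/(d_i+1/p)$.

Within the batch, $\sum_i\sigma_i=\tau\le\beta m$ and $\sum_iP_i\le\tau^2\le mY^2$. Averaging Lemma 9 and (4) over the batch, we find an item with
$$\Phi_i\le b\beta+A(1+Y)=\Big(\frac{\beta f(\nu_1)}\lambda+o(1)\Big)\log n.$$
This item has $\Pr[D_i]\ge n^{-1+\delta}$ for a fixed $\delta>0$.

Since $T\le\alpha n$, the batches with $\tau\le\beta m$ contain at least $(1-\alpha/\beta)n$ items. There are thus $\Omega(n/w)$ such batches, each providing one such item. By Lemma 3, the success probability tends to 0. ∎

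### 4.3 Combining Together for Windows

Sliding windows allow many more designs than batches do, but the critical size is the same.

**Theorem 11.** Let $\alpha\in(0,1)$. Each of $\lambda_{\rm bat}(\alpha,c)$ and $\lambda_{\rm win}(\alpha,c)$ equals $\alpha\log^22$ if $c\ge1/(\alpha\log2)^2$, and is strictly smaller otherwise.

*Proof.* Theorem 6, applied with $2c$, rules out $\lambda>\alpha\log^22$. Together with Theorem 2, this proves the first claim.

Now let $c<1/(\alpha\log2)^2$, and consider a $w$-windowed design with $T\le\alpha n$. Since $\alpha\sqrt c\log^22<\log2$, we can fix $\epsilon\in(0,1)$ such that
$$p\sqrt{(1+\epsilon)w}\le\log2-\epsilon\qquad\text{for all }\lambda\le\alpha\log^22.$$
We use Lemma 9 with a value $\nu_1\ge\log2-\epsilon/2$ to be chosen below.

Call $i$ *light* if $\sigma_i<1$. A light item lies in no singleton test. It also has $d_i\le1/p$, because typical tests have size at most $1/p$. Every other item has $b\le b\sigma_i$. Hence
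$$\sum_i\min\{\Phi_i,b\}\le bT+\sum_{i\text{ light}}\Big(Ad_i-\frac{\kappa p}2V_i\Big).\tag{5}$$

Cut $[n]$ into at most $n/(\epsilon w)+1$ intervals of length at most $\lceil\epsilon w\rceil$. Group the typical tests by the interval containing their first item. The tests in one group involve at most $w'=(1+\epsilon)w+1$ items.

Consider a group of $\tau$ tests. Let $d_i'$ count those containing $i$, and let $V'$ be the contribution to $\sum_{i\text{ light}}V_i$ from pairs within the group. Then $\sum_{i\text{ light}}d_i'(d_i'-1)\le\tau^2+V'$. By Cauchy–Schwarz,
$$\sum_{i\text{ light}}d_i'\le w'+\sqrt{w'}\,\tau+\sqrt{w'V'}.$$
Also $A\sqrt{w'V'}-\kappa pV'/2\le A^2w'/(2\kappa p)$, so the group contributes at most
$$Aw'+A\sqrt{w'}\,\tau+\frac{A^2w'}{2\kappa p}$$
to the last sum in (5). Pairs from different groups only decrease that sum.

Summing over groups, and using $B+A(\log2-\epsilon)\le\log^22-A\epsilon/2$, we obtain
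$$\frac pn\sum_i\min\{\Phi_i,b\}\le\lambda_0+o(1),\qquad\lambda_0=\alpha\log^22-\frac{\alpha A\epsilon}2+\frac{A^2}{\kappa\epsilon}.$$
Fix $\nu_1$ so close to $\log2$ that $0<\lambda_0<\alpha\log^22<B$. This choice does not depend on $\lambda$.

Suppose $\lambda_0<\lambda\le\alpha\log^22$, and take $\lambda'\in(\lambda_0,\lambda)$. By Markov's inequality, $\Omega(n)$ items have $\min\{\Phi_i,b\}\le\lambda'/p$. Since $b>\lambda'/p$, these items have $\Pr[D_i]\ge n^{-\lambda'/\lambda}$. Lemma 3 with $W=2w$ shows that the success probability tends to 0. Thus $\lambda_{\rm bat}\le\lambda_{\rm win}\le\lambda_0$. ∎

## 5 Conclusion and Discussion

For $p=\lambda/\log n$, locality matters on the scale $\log^2n$. Since $\varphi(y)\to0$ as $y\to\infty$, batches of size $o(\log^2n)$ never save a constant fraction of the tests. Larger batches do so below the crossover of Corollary 7:

| Batch size divided by $\log^2n$ | $1/16$ | $1/4$ | $1$ | $\ge1/\log^22\approx2.08$ |
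|---|---|---|---|---|
| Crossover value of $\lambda$ | $0.074$ | $0.291$ | $0.459$ | $\log^22\approx0.480$ |

To lose nothing against unrestricted pooling at $\lambda=\lambda(\alpha)$, one must allow asymptotically $(\log n)/p$ partners per item, or batches or windows of size $((\log2)/p)^2$.

We have not determined $\lambda_{\rm bat}$ everywhere. Outside the range of Theorem 10, Theorems 2 and 6 give
$$\alpha\varphi\Big(\frac1{\alpha\sqrt c}\Big)\le\lambda_{\rm bat}(\alpha,c)\le\alpha\varphi\Big(\frac1{\sqrt{\alpha c}}\Big).$$

The left side is not always tight. To see this, let $x$ be the largest prime at most $\sqrt{\alpha w}-1$. Label each batch of $\lfloor w\rfloor$ items with distinct polynomials of degree at most 2 over $\mathbb F_x$, and use one test for each evaluation point and value [10]. Two items share at most two tests, so disguise requires at least $x/2$ defectives in the batch. When $2epw<x$, this has probability at most $(2epw/x)^{x/2}$. A union bound gives
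$$\lambda_{\rm bat}(\alpha,c)\ge\frac{\sqrt\alpha}{2e\sqrt c}\,e^{-2/\sqrt{\alpha c}},$$
which exceeds the affine plane bound when $\alpha<1/4$ and $c$ is small enough.

We conjecture that the affine plane bound is exact for every $c$ once $\alpha$ is close enough to 1. It also remains open whether sliding windows have the same crossover with individual testing as batches.
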